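# How Much Symmetry Breaking Is Too Much? A Square-Root Law for Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

When all poses of an input are equally likely, augmentation by a finite group $G$ is typically worth $|G|$ times more data. Real datasets are far from uniform over poses, and augmentation helps on some of them and hurts on others. We determine where the benefit turns into a cost when an arbitrary low-dimensional classification task is randomly embedded in high-dimensional Gaussian noise. We compare the best learner that ignores the symmetry with the best learner that enforces it, among all methods that access $n$ examples through $o(n/\log n)$ matrix–vector products. These include gradient-trained networks of any depth. If the data occupy $k$ of the $|G|$ poses, enforcing the symmetry multiplies the effective sample size by $k^2/|G|$. It therefore hurts when $k<\sqrt{|G|}$, although the labels are invariant and independent of the pose. The factor is exact for every task after any fixed number of steps. With no separate limit on steps, it is exact below a task-dependent threshold, and correct up to group-independent constants at every error level. The cost can be mostly computational: in a basic example, equivariance loses a factor $|G|$ under gradient training and at most a factor $O(\log|G|)$ under exhaustive search. The law follows from a formula for optimal learning curves that covers every compact group and every symmetry bias in the model.

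## 1 Introduction

A learner that knows its labels are unchanged by a group $G$ can build this into its architecture, or train on randomly transformed inputs. For finite groups, the standard estimate of the gain is a factor $|G|$ in sample size (Mei et al., 2021; Bietti et al., 2021; Tahmasebi & Jegelka, 2023). This estimate presupposes an invariant input distribution.

Lawrence et al. (2026) showed how badly that assumption fails. Their metric $m(p_X)$ is the accuracy with which a classifier tells original inputs from randomly transformed ones. It is near its maximum on MNIST, ModelNet40 and QM9. Augmentation lowers accuracy on the first two, and is mostly helpful or neutral on the third. They also gave a covariance model in which augmentation harms ridgeless regression. They associate the harmful cases with poses that predict the label, and leave open whether their task-dependent diagnostic has a threshold beyond which equivariance stops paying.

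Their findings raise three questions. Where is the break-even point? Does the harm belong to one estimator, or to equivariant training in general? Does it require poses that predict the label?

We answer all three in a high-dimensional model, where a simple count suggests the outcome. Suppose that each $d$-dimensional input has unit noise per coordinate and a signal of norm $r$, placed in one of $k$ poses. Correlate a test input with $n$ labeled examples. Only $n/k$ of them share its pose, so the signal is $nr^2/k$ and the noise is $\sqrt{nd}$. After augmentation, every example supplies one matching copy and $|G|-1$ mismatched ones. The signal becomes $nr^2$ and the noise becomes $\sqrt{n|G|d}$. The squared signal-to-noise ratio has been multiplied by $k^2/|G|$.

This count describes one linear rule. A network could try to do better by learning features, clustering the poses, or realigning its inputs. We prove that the same factor governs the optimal learners. Specifically, we:

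- Prove the square-root law for arbitrary tasks. It puts the break-even point at $m(p_X)=1-1/(2\sqrt{|G|})$ (Section 4.1).
- Extend it to arbitrary pose distributions, where the critical probability of a pose is of order $|G|^{-1/2}$ (Section 4.2).
- Compute optimal learning curves, with and without equivariance, for compact groups and label-dependent poses (Section 4.3).
- Show in an example that the harm far exceeds what the loss of information can explain (Section 5).

## 2 Proposed Model

A **task** is the law of a pair $(s,y)$, where $s\in\mathbb R^q$ has $|s|\le1$ and $y$ lies in a finite set. Let $R_{\rm B}$ be the Bayes error for predicting $y$ from $s$, and $R_0$ the error of the best constant prediction. After restricting to the span of $s$, the matrix $\mathbb E ss^\top$ has a smallest eigenvalue $\sigma>0$.

Let a finite group $G$ act on $\mathbb R^d$ by permuting coordinates freely, as cyclic shifts of a multichannel signal do. An input is
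$$x=gBs+z,\qquad g\sim\theta,\qquad z\sim\mathcal N(0,I_d).\tag{1}$$
The pose $g$, the noise $z$ and the pair $(s,y)$ are independent. The matrix $B\in\mathbb R^{d\times q}$ has i.i.d. $\mathcal N(0,r^2/d)$ entries. It is shared by all examples and is the only parameter unknown to the learner. The model breaks the symmetry when $\theta$ is not uniform.

We fix the group and the task, and let $n,d\to\infty$ with $d/n\to\infty$ and $\log d=O(\log n)$. The **normalized sample size**
$$\lambda=nr^4/d$$
is held fixed, so $r\to\infty$.

Given $B$, least squares on the nearly orthogonal matrices $(gB)_{g\in G}$ recovers $s$ in the block of the true pose, and zero in the other blocks, up to $O_P(1/r)$. The sum of the blocks is an invariant and consistent estimate of $s$. Hence **invariance costs nothing at the population level**. If $s\ne0$ almost surely, the pose is also recovered. The optimal value of the metric of Lawrence et al. then tends to
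$$m(p_X)=1-\tfrac12\sum_g\min(\theta_g,1/|G|).$$
This equals $1-k/(2|G|)$ when $\theta$ is uniform on $k$ poses.

### 2.1 First-order learners

Let $X\in\mathbb R^{n\times d}$ hold the training inputs. A **first-order learner** sees the labels and works in rounds. In each round it makes *forward queries* $w\mapsto Xw$ and then *backward queries* $v\mapsto X^\top v$. The number of queries in each pass is fixed in advance, and their total is $o(n/\log n)$. The queries and the final predictor may be arbitrary randomized functions of the labels and the earlier answers.

For example, take a network whose first layer is linear of width $b$. Training it for $t$ gradient steps uses $t$ rounds and $O(bt)$ queries, with or without augmentation. The later layers, the loss and the update rule are unrestricted.

We compare three classes of first-order learners.

- **Plain.** The law of the prediction is unchanged when one orthogonal matrix is applied to all training and test inputs. This includes fully connected networks with isotropic Gaussian initialization, trained by SGD (Ng, 2004; Li et al., 2021).
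- **Equivariant.** The law of the prediction is unchanged when each training and test input is transformed by its own element of $G$. This includes invariant architectures, and the networks above under uniform augmentation.
- **All.** There is no constraint. This includes learned and selective augmentation.

For each class, $R_t(\lambda)$ is the infimum of the asymptotic expected test error over learners with $t$ rounds. We write $R(\lambda)$ when the number of rounds may grow with $n$, subject only to the query budget.

## 3 Related Work

**Gains from invariance** Besides the works cited above, Elesedy & Zaidi (2021) prove a strict benefit for linear models, and Waber et al. (2026) prove a polynomial benefit for online SGD on multi-index models. These results concern invariant input laws. Beck & Ochs (2025) allow non-invariant laws, and Sverdlov et al. (2026) study canonicalization. Both compare upper bounds on the error, which cannot show that one method is worse than another.

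**Costs of invariance** Shao et al. (2022) show that augmentation can be suboptimal in worst-case PAC learning. Wang et al. (2023) give examples of harmful extrinsic equivariance. The closest result is the comparison of ridgeless estimators by Lawrence et al. (2026). We know of no earlier result that locates the break-even point for optimal learners.

**Clustering and synchronization** The scale $nr^4/d$ is familiar from overparameterized classification (Chatterji & Long, 2021; Cao et al., 2021). Taken separately, our thresholds have known unsupervised counterparts. The scale $k^2$ occurs in clustering (Lesieur et al., 2016; Banks et al., 2018). The gap between $|G|$ and $\log|G|$ occurs in detection for group synchronization (Perry et al., 2016; Kireeva et al., 2024), for which Perry et al. (2018) derived message passing. We show that these scales control supervised test error, and we use no hardness conjecture.

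**Limits of first-order methods** Our recursion is a state evolution in the sense of Bayati & Montanari (2011). Celentano et al. (2020) and Montanari & Wu (2022) proved that message passing is optimal among first-order methods with a bounded number of iterations. Our matching learner adapts the orthogonalization of the latter paper. Simchowitz et al. (2018) proved matrix–vector lower bounds for PCA, and we use their reduction to fresh noise. Fu et al. (2026) treat low-degree polynomials in the spiked Wigner model. These results do not cover our model, so we prove what we need directly.

## 4 Theory: Optimal Learning under Symmetry Bias

We first state the results for model (1), and then the general theorem behind them. Proofs are in Appendix A.

### 4.1 The square-root law

Let $R_t^\circ(\gamma)$ and $R^\circ(\gamma)$ be the optimal errors for the same task with the trivial group, at normalized sample size $\gamma$.

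**Theorem 1.** *Every task has a constant $\gamma_c\ge1$ for which the following holds. Let $\theta$ be uniform on $k$ elements of a finite group $G$.*

*(i) For every $\lambda>0$ and every $t$,*
$$R_t^{\rm plain}(\lambda)=R_t^\circ\big(\lambda/k^2\big),\qquad R_t^{\rm eq}(\lambda)=R_t^\circ\big(\lambda/|G|\big).$$
*If the $k$ poses form a subgroup, then also $R_t^{\rm all}(\lambda)=R_t^\circ(\lambda/k)$.*

*(ii) Each identity holds with $R$ in place of $R_t$ whenever the argument on its right side is below $\gamma_c$.*

*(iii) For fixed $\gamma>\sigma^{-2}$, both $R^{\rm plain}(\gamma k^2)$ and $R^{\rm eq}(\gamma|G|)$ tend to $R_{\rm B}$ as $k\to\infty$, uniformly over $G$.*

Equivariance thus rescales the learning curve by $k^2/|G|$. On symmetric data this is the familiar gain of $|G|$. On canonicalized data, where $k=1$, it is a **loss** of $|G|$. Since $R_t^\circ$ is nonincreasing, the comparison favors equivariance when
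$$k>\sqrt{|G|},\qquad\text{equivalently}\qquad m(p_X)<1-\frac1{2\sqrt{|G|}}.$$

The third identity gives the best possible use of the symmetry. It is attained by enforcing only the occupied subgroup, as one sees by applying the second identity to that subgroup.

### 4.2 Non-uniform poses

**Theorem 2.** *For every task and every $\varepsilon>0$, there are constants $0<c_1<c_2$ such that, for all finite $G$, all $\theta$ and all $\lambda$,*
$$(R_0-R_{\rm B})\,\theta\{g:\lambda\theta_g^2\le c_1\}-\varepsilon\ \le\ R^{\rm plain}(\lambda)-R_{\rm B}\ \le\ \theta\{g:\lambda\theta_g^2<c_2\}+\varepsilon .$$
*The same bounds hold for $R^{\rm eq}$, with $\lambda/|G|$ in place of $\lambda\theta_g^2$.*

A plain learner acquires pose $g$ at $\lambda\asymp\theta_g^{-2}$. An equivariant learner acquires all poses together at $\lambda\asymp|G|$. In particular, fix any target error strictly between $R_{\rm B}$ and $R_0$. With $k$ equally likely poses, the required sample sizes are $\Theta(k^2)$ and $\Theta(|G|)$, with constants independent of the group.

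More generally, suppose that $-\log\theta_g/\log|G|\to a$ in probability along a sequence of growing groups. The two sample sizes are then $|G|^{2a+o(1)}$ and $|G|^{1+o(1)}$. On this scale, **augmentation pays when the pose retains more than half of its maximal entropy**.

### 4.3 Compact groups and arbitrary bias

Now let a compact group $G$ act orthogonally on $\mathbb R^K$. Let $p$ be any law of $(u,y)$ with $|u|\le1$, and let $\bar p$ be the law of $(gu,y)$ for Haar-distributed $g$. Write $\Pi(D)=\int gDg^\top dg$.

Fix an $N$-dimensional subspace $\mathcal F\subset L^2(G)$ that is closed under left translation and contains all the functions $h\mapsto\langle h\xi,u\rangle$. Inputs have $M$ channels and lie in $\mathcal F^M\cong\mathbb R^d$, where $d=NM$. They are generated by
$$x=\eta Au+z,\qquad (Au)_j(h)=\langle h\xi_j,u\rangle,\qquad \eta=r/\sqrt M,\tag{2}$$
with unknown i.i.d. $\xi_j\sim\mathcal N(0,I_K)$. Thus $A$ is a random equivariant embedding.

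Model (1) is the case $\mathcal F=\mathbb R^G$ and $u=e_g\otimes s$, where $N=|G|$. For $G=SO(3)$, taking $\mathcal F$ to be the span of the nine matrix entries gives ordered point clouds, with $N=9$.

For $\Gamma\succeq0$, the **channel at precision $\Gamma$** outputs $\omega=\Gamma u+\Gamma^{1/2}\zeta$, where $\zeta\sim\mathcal N(0,I_K)$. Let $\mathcal E(\Gamma)$ be the Bayes error for $y$ given $\omega$, and put
$$\Psi(\Gamma)=\mathbb E[\hat u\hat u^\top],\qquad \hat u=\mathbb E[u\mid y,\omega].$$
Each class of learners has a map $F(\Gamma)=\kappa\,\Pi\Psi(\Gamma)$, with the following ingredients.

| Class | $\kappa$ | Projection $\Pi$ | Law defining $\Psi$ and $\mathcal E$ |
|---|---|---|---|
| plain | $\lambda$ | replaced by the identity | $p$ |
| equivariant | $\lambda N$ | group average | $\bar p$ |
| all | $\lambda N$ | group average | $p$ |

Let $\Gamma_0=0$ and $\Gamma_{t+1}=F(\Gamma_t)$. This sequence increases to a fixed point $\Gamma_\infty$. Call $\Gamma$ a **barrier** if $\Gamma\succ F(\Gamma)$.

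**Theorem 3.** *In model (2), each of the three classes satisfies the following.*

*(i) $R_t=\mathcal E(\Gamma_t)$ for every $t$.*

*(ii) $R\ge\mathcal E(\Gamma)$ for every barrier $\Gamma$. In particular, $R=\mathcal E(\Gamma_\infty)$ if $\Gamma_\infty$ is a limit of barriers.*

*(iii) If $G$ is finite and $\mathcal F=\mathbb R^G$, then $R\le\mathcal E\big((\kappa\Sigma-\Sigma^{-1})_+\big)$. Here $\Sigma=\Pi\,\mathbb E uu^\top$, and the inverse is taken on its range.*

The table separates two effects. Knowing the group multiplies $\kappa$ by $N$, and enforcing it also replaces $p$ by $\bar p$. For any fixed number of steps, the choice of whether to augment reduces to comparing two $K\times K$ recursions.

## 5 Examples

### 5.1 A single template

Let $s=y$ be a uniform sign, so that $x=y\,g\mu+z$ for an unknown template $\mu$. With probability tending to one, the label is the sign of the invariant linear function $\langle\sum_hh\mu,x\rangle$. Let $\lambda(\varepsilon)$ be the infimum of the $\lambda$ with $R(\lambda)\le\varepsilon$, and let $\Phi$ be the standard normal distribution function. For this task the two thresholds of Theorem 1 coincide, so the law is sharp at every error level.

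**Corollary 1.** *For $k$ equally likely poses and every $\varepsilon\in(0,\frac12)$,*
$$\frac{\lambda^{\rm plain}(\varepsilon)}{\lambda^{\rm eq}(\varepsilon)}=(1+o(1))\,\frac{k^2}{|G|}\qquad(k\to\infty).$$
*If $\varepsilon>\Phi(-1)$, the ratio equals $k^2/|G|$ for every $k$.*

The estimators studied by Lawrence et al. obey the same law.

**Proposition 1.** *For every $\theta$ and every nonnegative penalty, the sign of the ridge predictor has limiting error $\sum_g\theta_g\Phi(-\theta_g\sqrt\lambda)$. With full augmentation, its limiting error is $\Phi(-\sqrt{\lambda/|G|})$.*

By Theorem 1(ii), augmented ridge regression is optimal among equivariant first-order learners whenever $\lambda<|G|$. If $k^2<|G|$, unaugmented ridge regression strictly beats all of them throughout that range. No change of architecture or tuning within the class repairs the harm. Exhaustive search, however, repairs most of it.

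**Proposition 2.** *Let $|G|\ge2$ and $\lambda\ge64\log|G|$. There is an equivariant learner, with unrestricted access to $X$, whose limiting error is at most $|G|e^{-\lambda/32}\le1/|G|$.*

For large groups, therefore, the unposed examples carry enough information long before first-order learners can use it. The obstacle is realigning them. Since $n$ queries reveal $X$, this also shows that our query budget cannot be raised to $n$.

### 5.2 Point clouds

Suppose that $G$ fixes no nonzero latent vector, as for rotations of point coordinates. Under $\bar p$ every class has mean zero, so $\Gamma_t=0$. Equivariant learners stay at error $R_0$ for every fixed $t$. By Lemma 1 below, they also stay there with a growing number of rounds when $\lambda N<1$.

In contrast, if two balanced classes have different means under $p$, one plain round beats chance at every $\lambda>0$. This can occur with $p$ arbitrarily close to $\bar p$. So outside model (1), no threshold on $m(p_X)$ alone decides the comparison, and one needs Theorem 3.

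## 6 Conclusion

In our model, the value of equivariance ranges from a gain of $|G|$ to a loss of $|G|$, with break-even at $\sqrt{|G|}$ occupied poses. The loss needs no dependence between pose and label. It affects every equivariant first-order learner, and it can be mostly computational.

The results assume isotropic Gaussian noise, a random embedding, $d\gg n$, and a group and latent dimension that stay fixed as $n$ grows. The query budget excludes very wide first layers and very long training runs. When $\Gamma_\infty$ is not a limit of barriers, we only bound the error achievable with a growing number of rounds. Whether real datasets cross over near $\sqrt{|G|}$ is an empirical question that we have not tested.

## Appendix A: Theory

The proofs are arranged as follows.

- A.1 and A.2 record facts about the channel and reduce Theorem 3 to the class of all learners.
- A.3 proves its lower bounds, and A.4 and A.5 prove its upper bounds.
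- A.6 and A.7 deduce Theorems 1 and 2.
- A.8 treats the single template.

Write $X=\eta UA^\top+Z$, where $U$ has rows $u_i$. Note that $\lambda N=nM\eta^4$ and $n\eta^2\to0$. We write $P_V$ for the orthogonal projection onto $V$, and $\|\cdot\|$ for the operator norm.

Let $\Xi\in\mathbb R^{M\times K}$ have rows $\xi_j$. Then $A=\iota(\Xi)$ for a linear map $\iota$ that acts channel by channel. Integration over $G$ gives
$$\iota(\Xi)^\top\iota(\Xi')=\Pi(\Xi^\top\Xi').\tag{3}$$
Hence $\iota$ is an isometry for the Frobenius norm, and its adjoint satisfies $\iota^*(\iota(\Xi)D)=\Xi\,\Pi(D)$.

### A.1 The Gaussian channel

The law of $u$ given $(y,\omega)$ is its law given $y$, reweighted by $\exp(\langle\omega,u\rangle-u^\top\Gamma u/2)$. This formula gives three standard facts.

- Observing $Lu+\zeta$ is equivalent to using the channel at precision $L^\top L$. For independent outputs, the sum is sufficient and the precisions add. So $\Psi$ is nondecreasing and $\mathcal E$ is nonincreasing.
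- Both functions are continuous, and depend only on the compression of $\Gamma$ to the span of the support of $u$.
- The Jacobian of $\hat u$ in $\omega$ is $C=\operatorname{Cov}(u\mid y,\omega)\preceq I$.

**Lemma 1.** *Let $\Gamma=F(\Gamma)$. Suppose that $\kappa\,\mathbb E\operatorname{tr}(CDCD)<\|D\|_F^2$ for every nonzero symmetric $D=\Pi D$. Then $\Gamma$ is a limit of barriers.*

*Proof.* Let $D\succeq0$. By Taylor expansion, an extra observation $\sqrt\varepsilon D^{1/2}u+\zeta'$ moves $\hat u$ by $\sqrt\varepsilon\,CD^{1/2}\zeta'+O(\varepsilon)$ in $L^2$. The move is uncorrelated with $\hat u$. Therefore
$$F(\Gamma+\varepsilon D)=\Gamma+\varepsilon\mathcal LD+o(\varepsilon),\qquad\mathcal LD=\kappa\,\Pi\,\mathbb E[CDC].$$
On invariant symmetric matrices, $\mathcal L$ is self-adjoint and has a nonnegative quadratic form. By hypothesis, its norm is less than one. Take $D=\sum_{j\ge0}\mathcal L^jI\succeq I$. Then $\mathcal LD=D-I$, so $\Gamma+\varepsilon D$ is a barrier for small $\varepsilon$. ∎

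### A.2 Reduction to the class of all learners

**Equivariant learners.** Such a learner has the same error under $p$ and $\bar p$. Conversely, any learner for $\bar p$ becomes equivariant if we first transform every input by an independent Haar element.

This conversion respects the query budget. Write the action on inputs as $g=\sum_{j\le N^2}c_j(g)T_j$ for fixed matrices $T_j$. Then
$$\langle g_ix_i,w\rangle=\sum_jc_j(g_i)\,(XT_j^\top w)_i,\qquad\sum_iv_i\,g_ix_i=\sum_jT_jX^\top\big(v_ic_j(g_i)\big)_{i\le n}.$$
Each query thus costs at most $N^2$ queries in the same pass.

**Plain learners.** The error of a plain learner is unchanged by rotating the embedding $\eta A$. By (3), $A^\top A=M(I+O_P(M^{-1/2}))$. After a rotation, $\eta A$ is therefore within $O_P(\eta)$ of $r$ times a fixed isometry. The same holds in the model with the trivial group and the same $p$, $d$ and $r$.

Moving the embedding by $O_P(\eta)$ changes the law of $n+1$ examples by $O_P(\eta\sqrt n)=o_P(1)$ in total variation. So plain learners have the same asymptotic error in the two models. For the trivial group, the learners constructed in A.4 and A.5 are plain.

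It remains to prove Theorem 3 for the class of all learners, with $\kappa=\lambda N$.

### A.3 Lower bounds in Theorem 3

Let $W_t$ and $V_t$ be the spans of the forward and backward queries, respectively, in rounds $1,\dots,t$.

**Lemma 2.** *Let $\varepsilon>0$. Let $(\Lambda_t)$ and $(Q_t)$ be bounded nondecreasing sequences of positive semidefinite matrices, with $Q_0=0$ and*
$$\Lambda_t\succeq\kappa\Pi Q_t+\varepsilon I,\qquad Q_{t+1}\succeq\Psi(\Lambda_t)+\varepsilon I.\tag{4}$$
*For every first-order learner, with probability tending to one, all $t\ge1$ satisfy*
$$\eta^2A^\top P_{W_t}A\preceq\Lambda_{t-1},\qquad U^\top P_{V_t}U\preceq nQ_t.\tag{5}$$
*If the learner uses $t=t(n)$ rounds, its error is at least $\mathcal E(\Lambda_t)-o(1)$.*

*Proof.* Let $T=o(n/\log n)$ be the number of queries. We may assume that the queries of each type are orthonormal. A redundant query is replaced by a new direction, which only enlarges the spans.

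**Step 1: fresh noise.** Let $V$ and $W$ be the current spans. Condition on $U$, the labels, $\Xi$, the learner's seed and the past answers. Then $P_V^\perp ZP_W^\perp$ has the law of $P_V^\perp Z'P_W^\perp$, where $Z'$ is an independent copy of $Z$. This follows by induction from the independence of orthogonal Gaussian components (Bolthausen, 2014).

For a new forward query $w$, the part $P_VXw$ is known from earlier answers. For a new backward query $v$, the same is true of $P_WX^\top v$. The remaining parts have the laws of
$$P_V^\perp(Ub+\zeta),\quad b=\eta A^\top w,\qquad\text{and}\qquad P_W^\perp(\eta\sqrt nAa+\zeta),\quad a=U^\top v/\sqrt n,$$
with fresh standard Gaussian $\zeta$. We help the learner by omitting the projections. Call $a$ and $b$ the *coefficients* of the queries. Their sums satisfy
$$\sum bb^\top=\eta^2A^\top P_WA,\qquad\sum aa^\top=U^\top P_VU/n.$$

**Step 2: rounding.** In each answer, round the coefficient to the grid $d^{-2}\mathbb Z^K$. This costs $O(d^{-3})$ in expected relative entropy per answer. The whole experiment thus changes by $o(1)$ in total variation. We work with the rounded experiment.

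A *script* $\alpha$ is a list of grid vectors, one for each query in an initial segment of the queries. It is *admissible* if, for every $t$, its entries in rounds $1,\dots,t$ satisfy $\sum bb^\top\preceq\Lambda_{t-1}$ and $\sum aa^\top\preceq Q_t$. There are $e^{O(T\log d)}=e^{o(n)}$ admissible scripts.

Let $\mathbb P_\alpha$ be the experiment in which the answers use the coefficients in $\alpha$, whatever the queries are. Say that the learner *follows* $\alpha$ if its rounded coefficients begin with $\alpha$. On that event the two experiments have the same joint density. Consequently,
$$\mathbb P(\text{the learner follows }\alpha\text{ and }\mathcal B\text{ occurs})\le\mathbb P_\alpha(\mathcal B)\tag{6}$$
for every event $\mathcal B$ determined by $U$, the labels, $\Xi$, the seed and those answers.

**Step 3: a fixed script.** Fix an admissible $\alpha$, and put $\Lambda=\sum bb^\top$ and $Q=\sum aa^\top$. Under $\mathbb P_\alpha$ the answers are nonadaptive Gaussian measurements. Forward answers involve only $U$, and backward answers involve only $\Xi$. Let $\hat U$, $\hat\Xi$ and $\hat A=\iota(\hat\Xi)$ be the posterior means given the answers and labels.

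The rows of $\hat U$ are i.i.d. and bounded, with second moment $\Psi(\Lambda)$. By (3), each row of $\Xi$ is measured at precision $n\eta^2\Pi Q$. The rows of $\hat\Xi$ are therefore i.i.d. Gaussian with covariance
$$I-(I+n\eta^2\Pi Q)^{-1}\preceq n\eta^2\Pi Q.$$
For any fixed $\delta>0$, Hoeffding's inequality, Gaussian covariance concentration and (3) now give
$$\hat U^\top\hat U/n\preceq\Psi(\Lambda)+\delta I,\qquad\eta^2\hat A^\top\hat A\preceq\kappa\Pi Q+\delta I,\tag{7}$$
except with probability $e^{-\Omega(n)}$, uniformly in $\alpha$.

Next condition on the answers, labels and seed. This fixes the spans $V$ and $W$, including the next query, and each has dimension at most $T$. The rows of $U-\hat U$ are independent, centered and bounded. The matrix $A-\hat A$ is centered Gaussian with covariance at most the identity. Tail bounds over nets of size $9^{T+K}$ give
$$\|P_V(U-\hat U)\|\le\delta\sqrt n,\qquad\eta\|P_W(A-\hat A)\|\le\delta,$$
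except with probability $e^{-\Omega(n)}$, because $\eta^{-2}\gg n$. For small $\delta$, these bounds and (7) imply
$$U^\top P_VU/n\preceq\Psi(\Lambda)+\tfrac\varepsilon2I,\qquad\eta^2A^\top P_WA\preceq\kappa\Pi Q+\tfrac\varepsilon2I.\tag{8}$$

**Step 4: induction.** By (6) and a union bound, with probability tending to one, (7) and (8) hold for every admissible script that the learner follows.

The empty script is admissible. If the next query is forward in round $t$, then $Q\preceq Q_{t-1}$. If it is backward in round $t$, then $\Lambda\preceq\Lambda_{t-1}$. In either case, (4) and (8) give the relevant bound in (5) with slack $\varepsilon/2$. Rounding changes the sums by $O(Td^{-2})$, so the extended script is admissible. This proves (5).

**Step 5: test error.** Fix a complete admissible script with $t$ rounds. Under $\mathbb P_\alpha$, condition on the answers, labels and seed, which fixes the predictor. Its test error $e(A)$ is an $\eta$-Lipschitz function of $A$. Gaussian concentration shows that $e(A)$ is at least its conditional mean minus $\delta$, except with probability $e^{-\delta^2/(2\eta^2)}$.

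The conditional mean is the error when $x$, given $u$, has law $\mathcal N(\eta\hat Au,\ I+\eta^2C_u)$ for some $0\preceq C_u\preceq I$. Dropping $\eta^2C_u$ changes this law by $O(\eta^2\sqrt d)=O(n^{-1/2})$ in total variation. On the event (7), the conditional mean is therefore at least
$$\mathcal E(\eta^2\hat A^\top\hat A)-o(1)\ge\mathcal E(\Lambda_t)-o(1).$$
Apply (6), sum over scripts, and let $\delta\to0$. ∎

For the lower bound in Theorem 3(i), define the two sequences by equality in (4). As $\varepsilon\to0$, we have $\Lambda_t\to\Gamma_t$ and $Q_{t+1}\to\Psi(\Gamma_t)$.

For Theorem 3(ii), take $\Lambda_t=\Gamma$ and $Q_{t+1}=\Psi(\Gamma)+\varepsilon I$ for all $t\ge0$, where $(1+\kappa)\varepsilon I\preceq\Gamma-F(\Gamma)$. The last assertion of (ii) follows from continuity and $R\le R_t$.

### A.4 Upper bound in Theorem 3(i)

Put $\Psi_0=0$ and $\Psi_t=\Psi(\Gamma_{t-1})$. Define the increments $D_t=\Psi_t-\Psi_{t-1}$ and $\Gamma_t'=\Gamma_t-\Gamma_{t-1}=\kappa\Pi D_t$.

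The learner starts from $H_0=0\in\mathbb R^{n\times K}$ and makes no forward query in round 1. It forms $\hat U_t$ by applying the posterior mean at precision $\Gamma_{t-1}$ to each row of $H_{t-1}$ and its label. It then computes
$$\Delta_t=P_{V_{t-1}}^\perp\hat U_t,\qquad\Theta_t=\iota^*\big(P_{W_t}^\perp X^\top\Delta_t/\sqrt n\big),\qquad\Omega_t=\sqrt{\kappa/M}\;P_{W_t}^\perp\,\iota(\Theta_t),$$
$$H_t=H_{t-1}+P_{V_t}^\perp X\Omega_t+\hat U_t\Gamma_t'.$$
The columns of $\Delta_t$ are the backward queries of round $t$. Those of $\Omega_t$ are the forward queries of round $t+1$.

Write $\approx$ for equality up to $o_P(\sqrt n)$ in Frobenius norm. We prove by induction that
$$\Omega_t^\top\Omega_t\to\Gamma_t',\qquad\eta A^\top\Omega_t\to\Gamma_t',\qquad H_t\approx U\Gamma_t+\sum_{j\le t}Z_j(\Gamma_j')^{1/2}.\tag{9}$$
Here the $Z_j$ are independent standard Gaussian matrices, independent of $U$ and the labels. Limits are in probability.

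Assume (9) at earlier indices. The posterior mean is Lipschitz, and posterior means at increasing precisions form a martingale. So the law of large numbers gives $U^\top\hat U_t/n\to\Psi_t$ and $\hat U_j^\top\hat U_t/n\to\Psi_j$ for $j\le t$.

Lemma 2 gives $\|P_{V_t}U\|_F^2\le n\operatorname{tr}\Psi_t+o_P(n)$. The columns of $\hat U_t$ lie in $V_t$, so expanding $\|P_{V_t}U-\hat U_t\|_F^2$ yields $P_{V_t}U\approx\hat U_t$. It follows that $\Delta_t\approx\hat U_t-\hat U_{t-1}$, where $\hat U_0=0$. Hence both $D'=U^\top\Delta_t/n$ and $D''=\Delta_t^\top\Delta_t/n$ tend to $D_t$.

Lemma 2 also gives $\eta\|P_{W_t}A\|=O_P(1)$. Together with the fresh-noise representation and (3), this shows that
$$\Theta_t=\eta\sqrt n\,\Xi\,\Pi(D')+Z''+O_P(\sqrt n).$$
Given the past, $Z''$ has i.i.d. $\mathcal N(0,\Pi D'')$ rows. The last term accounts for the projection $P_{W_t}^\perp$. The first term has norm $O_P(\eta\sqrt{nM})=o_P(\sqrt M)$.

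Let $\tilde\Omega=\sqrt{\kappa/M}\,\iota(\Theta_t)$. Using (3) and $\eta^2\sqrt{nM}=\sqrt\kappa$, we obtain
$$\tilde\Omega^\top\tilde\Omega\to\kappa\Pi D_t,\qquad\eta A^\top\tilde\Omega\to\kappa\Pi D_t,\qquad P_{W_t}\tilde\Omega\to0.$$
The last limit holds because $Z''$ is fresh and $W_t$ has bounded dimension. Since $\eta\|P_{W_t}A\|=O_P(1)$, the first two claims in (9) follow. Fresh noise then gives
$$P_{V_t}^\perp X\Omega_t\approx(U-\hat U_t)\Gamma_t'+Z_t(\Gamma_t')^{1/2},$$
which proves the third.

After round $t$, set $\Omega=\Omega_1+\dots+\Omega_t$. The summands have orthogonal column spaces, so $\Omega^\top\Omega$ and $\eta\Omega^\top A$ both tend to $\Gamma_t$. For a test input, the projection of $\Omega^\top x$ onto the range of $\Gamma_t$ converges in total variation to the channel output, jointly with $(u,y)$. Applying the Bayes rule of the channel attains $\mathcal E(\Gamma_t)$. ∎

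### A.5 Proof of Theorem 3(iii)

We run PCA on the augmented data. The argument is the usual one for spiked matrices (Baik et al., 2005; Benaych-Georges & Nadakuditi, 2011). To handle the dependence between augmented copies, we carry out the bidiagonalization of Dumitriu & Edelman (2002) with equivariant blocks.

Restrict the latent space to the range of $\Sigma$. Set aside $\lceil\sqrt n\rceil$ examples for validation, which changes no limit. Let $\mathcal X$, $\mathcal U$ and $\mathcal Z$ have rows $gx_i$, $gu_i$ and $gz_i$, over all $i$ and $g$. A product with $\mathcal X$ or $\mathcal X^\top$ costs $N$ queries. Define
$$Y=\frac{\mathcal X\mathcal X^\top-dI}{\sqrt{Nnd}},\qquad Y_0=\frac{\mathcal Z\mathcal Z^\top-dI}{\sqrt{Nnd}},\qquad O=\mathcal U(\mathcal U^\top\mathcal U)^{-1/2}.$$
We have $\mathcal U^\top\mathcal U/(Nn)\to\Sigma$. The cross terms in $\mathcal X\mathcal X^\top$ have norm $O_P(rn)=o_P(\sqrt{nd})$. Thus, in operator norm,
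$$Y=\sqrt\kappa\,O\Sigma O^\top+Y_0+o_P(1).$$

**The noise.** The matrix $\mathcal Z$ is an $n\times M$ array of blocks $(z_{ij}(g^{-1}h))_{g,h}$. It is an isotropic Gaussian element of the space of equivariant maps $(\mathbb R^G)^M\to(\mathbb R^G)^n$. Its law is therefore invariant under equivariant orthogonal maps on either side.

By complete reducibility, an equivariant isometry between subrepresentations extends to such a map. Two consequences follow. First, any given unit vector $v$ can be moved into the first block, since the representation that it generates embeds in $\mathbb R^G$. Second, by polar decomposition, a block column $L$ can be reduced to the single block $(L^\top L)^{1/2}$, and likewise for a block row.

Reduce the first block row, then the rest of the first block column, and continue alternately. The unreduced part stays Gaussian, and the first block on the left is never moved. The result is block bidiagonal. Its $i$th diagonal and subdiagonal blocks come from Gaussian block columns of lengths $\ell=M-i+1$ and $\ell=n-i$. By Bernstein's inequality, with probability tending to one, all these blocks equal $\sqrt{N\ell}\,I+O(\sqrt{\log n})$.

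In the new basis, $Y_0=J\otimes I_N+o_P(1)$. Here $J$ is tridiagonal, with zero diagonal and off-diagonal entries $\sqrt{1-i/n}$. We have $\|J\|\le2$, and $(J^j)_{11}$ converges to the $j$th moment of the semicircle law. Hence $\|Y_0\|\le2+o_P(1)$, and for nonreal $\tau$,
$$v^\top(\tau-Y_0)^{-1}v\to\varphi(\tau)=\tfrac12\big(\tau-\sqrt{\tau^2-4}\big).$$

**The signal.** The matrix $O$ is independent of $Y_0$. Polarization and the Woodbury identity give
$$O^\top(\tau-Y)^{-1}O\to\big(\varphi(\tau)^{-1}I-\sqrt\kappa\,\Sigma\big)^{-1}.$$
For $a>0$, the function $(\varphi^{-1}-a)^{-1}$ has a pole outside $[-2,2]$ exactly when $a>1$. The pole is at $a+1/a$ and has residue $1-a^{-2}$. Choose $\tau_0>2$ below all the poles arising from eigenvalues of $\sqrt\kappa\,\Sigma$. Let $P$ be the spectral projection of $Y$ on $(\tau_0,\infty)$. Convergence of Stieltjes transforms gives
$$O^\top PO\to(I-\kappa^{-1}\Sigma^{-2})_+.$$

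**The learner.** All but the top $K$ eigenvalues of $Y$ have modulus at most $2+o_P(1)$. So $O(\log n)$ steps of subspace iteration, from $K$ Gaussian vectors, produce a matrix $\mathcal V$ with orthonormal columns and $\mathcal V\mathcal V^\top\succeq P-o_P(1)I$.

Set $\Omega=\mathcal X^\top\mathcal V/\sqrt d$ and $L=\sqrt\kappa\,\mathcal V^\top O\Sigma^{1/2}$. Then $\Omega^\top\Omega\to I$ and $\eta\Omega^\top A=L+o_P(1)$. The features $\Omega^\top x$ of a new input are thus within $o_P(1)$ of $Lu+\zeta$ in total variation, and
$$L^\top L\succeq(\kappa\Sigma-\Sigma^{-1})_+-o_P(1)I.$$
The unknown matrix $L$ lies in the ball $\|L\|\le\sqrt\kappa$. Form the Bayes rules for a net of mesh $1/\log n$ in that ball, and select the one with least validation error. Hoeffding's inequality completes the proof. ∎

### A.6 Proof of Theorem 1(i) and (ii)

Let $\Psi^\circ$ and $\mathcal E^\circ$ be the channel functions of $(s,y)$. Let $G_+$ be the set of occupied poses under the relevant law, and put $k_+=|G_+|$. Thus $G_+=G$ for equivariant learners, and $k_+=k$ otherwise.

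Suppose that all the $q\times q$ blocks $\Gamma_{gh}$ with $g,h\in G_+$ equal one matrix $\Gamma^\circ$. The channel then observes $s$ at precision $\Gamma^\circ$ and reveals nothing about the pose. Hence
$$\mathcal E(\Gamma)=\mathcal E^\circ(\Gamma^\circ),\qquad\Psi(\Gamma)=k_+^{-2}\,\mathbf 1_{G_+}\mathbf 1_{G_+}^\top\otimes\Psi^\circ(\Gamma^\circ).$$
So the blocks of $F(\Gamma)$ on $G_+$ all equal $\gamma\Psi^\circ(\Gamma^\circ)$, where

- $\gamma=\lambda/k^2$ for plain learners;
- $\gamma=\lambda N/N^2=\lambda/|G|$ for equivariant learners;
- $\gamma=\lambda N\cdot(k/N)/k^2=\lambda/k$ for all learners when $G_+$ is a subgroup, since $\Pi$ averages over its $N/k$ disjoint cosets.

Induction and Theorem 3(i) prove (i).

For (ii), let $S_\gamma=\mathbb E[ss^\top\mid y,\omega]$ at the limit of this recursion, and define
$$\gamma_c=\inf\{\gamma:\ \gamma\,\|\mathbb E[S_\gamma\otimes S_\gamma]\|\ge1\}.$$
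Since $|s|\le1$, we have $\gamma_c\ge1$.

At $\Gamma_\infty$, the posterior covariance satisfies $C\preceq k_+^{-1}I_{G_+}\otimes S_\gamma$. For symmetric $D$, the quantity $\operatorname{tr}(CDCD)$ is nondecreasing in $C\succeq0$. Therefore, for $D=\Pi D$,
$$\kappa\,\mathbb E\operatorname{tr}(CDCD)\le\frac\kappa{k_+^2}\,\|\mathbb E[S_\gamma\otimes S_\gamma]\|\sum_{g,h\in G_+}\|D_{gh}\|_F^2\le\gamma\,\|\mathbb E[S_\gamma\otimes S_\gamma]\|\,\|D\|_F^2.$$
In the subgroup case, the last step uses that all block rows of an invariant $D$ have the same norm. For $\gamma<\gamma_c$, Lemma 1 and Theorem 3(ii) give $R=\lim_tR_t$. This also applies to the trivial group, which proves (ii). ∎

### A.7 Proofs of Theorem 1(iii) and Theorem 2

For equivariant learners, replace $\theta$ by the uniform law. Then $\Psi$ maps invariant matrices to invariant matrices, so $\Pi$ can be omitted on them. In both classes put $\gamma_g=\kappa\theta_g^2$. This is $\lambda\theta_g^2$ for plain learners and $\lambda/|G|$ for equivariant ones.

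**Upper bounds.** Fix $a>0$, and call a pose *heavy* if $\gamma_g\sigma-1/\sigma\ge a$. Since $\Sigma=\operatorname{diag}(\theta)\otimes\mathbb E ss^\top$, the precision in Theorem 3(iii) is block diagonal, and is at least $(a/\theta_g)I$ on each heavy block. So we may observe $u_g+\sqrt{\theta_g/a}\,\zeta_g$ for every heavy $g$. Let $\hat s$ be the observation of largest norm.

If the true pose is heavy and every noise term has norm at most $\delta$, then $|\hat s-s|\le3\delta$. By Markov's inequality for fourth moments, some noise term exceeds $\delta$ with probability at most $q(q+2)\sum_g\theta_g^2/(a^2\delta^4)$.

Choose a classifier of $s$ with error at most $R_{\rm B}+\varepsilon/3$ that is constant on the cells of a fine grid with null boundaries. Choose $\delta$ so that, with probability at least $1-\varepsilon/3$, it is constant within distance $3\delta$ of $s$. Applying it to $\hat s$ gives
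$$R\le R_{\rm B}+\frac{2\varepsilon}3+\theta\{g\text{ is not heavy}\}+\frac{q(q+2)}{a^2\delta^4}\sum_g\theta_g^2.$$
Taking $a$ large proves the upper bound in Theorem 2. For Theorem 1(iii), take $a=\gamma\sigma-1/\sigma$ and use $\sum_g\theta_g^2\le1/k$.

**Lower bound.** Put $\beta=\varepsilon^2$, $c_1=\varepsilon\beta e^{-4\beta}/2$ and $G_0=\{g:\gamma_g\le c_1\}$. If $\theta(G_0)<\varepsilon$, the claim follows from $R\ge R_{\rm B}$. Assume otherwise.

Suppose that $\Gamma_{gg}\preceq\beta I$ for every $g\in G_0$. Any two latent vectors with poses in $G_0$ then satisfy $(u-u')^\top\Gamma(u-u')\le4\beta$. Given the label, let $f_g$ and $f_0$ be the densities of $\Gamma^{1/2}u+\zeta$ conditional on pose $g$ and on a pose in $G_0$, respectively. For $g\in G_0$, joint convexity and the formula for two Gaussians give $\int f_g^2/f_0\le e^{4\beta}$.

The posterior probability $\pi_g$ of pose $g$ is at most $\theta_gf_g/(\theta(G_0)f_0)$. Thus
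$$\mathbb E\pi_g^2=\theta_g\,\mathbb E[\pi_g\mid\text{the pose is }g]\le\theta_g^2e^{4\beta}/\varepsilon.$$
Since $|\hat u_g|\le\pi_g$, we conclude that $\kappa\Psi(\Gamma)_{gg}\preceq(\beta/2)I$ for $g\in G_0$.

Now iterate $\Gamma\mapsto\kappa\Psi(\Gamma)+(\beta/2)I$ from zero. The iterates are increasing and bounded, and they are invariant in the equivariant case. They keep the bound $\Gamma_{gg}\preceq\beta I$ on $G_0$. Their limit is a barrier with the same bound.

To bound $\mathcal E$ at this barrier, reveal the pose to the predictor. For a pose in $G_0$, the observation is within $\varepsilon$ of pure noise in total variation, so the error is at least $R_0-\varepsilon$. For any other pose it is at least $R_{\rm B}$. Theorem 3(ii) gives the claim. ∎

### A.8 The single template

*Proof of Corollary 1.* Here $\Psi^\circ\equiv1$, $S_\gamma=1$ and $\sigma=1$, so $\gamma_c=1$. Let $\gamma$ be $\lambda/k^2$ or $\lambda/|G|$, according to the class. By Theorem 1, the optimal error is $\Phi(-\sqrt\gamma)$ for $\gamma<1$. For fixed $\gamma>1$, it tends to zero as $k\to\infty$. In both classes, the critical $\gamma$ therefore equals $\Phi^{-1}(\varepsilon)^2$ if $\varepsilon>\Phi(-1)$, and tends to $1$ otherwise. ∎

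For the two propositions, let $\tilde X$ have rows $\tilde x_i=y_ix_i=g_i\mu+\tilde z_i$. The vectors $(g\mu)_{g\in G}$ have Gram matrix $r^2(I+o_P(1))$.

*Proof of Proposition 1.* Since $n$ and $nr^2$ are $o(d)$, we have $\tilde X\tilde X^\top=d(I+o_P(1))$. For every penalty, the ridge vector is thus a positive multiple of $w=\tilde X^\top c$, where $|c-\mathbf 1|=o_P(\sqrt n)$. It follows that $|w|^2=nd(1+o_P(1))$.

Also, $\tilde Xg\mu$ is within $o_P(r^2\sqrt n)$ of $r^2(\mathbf 1\{g_i=g\})_{i\le n}$. So $\langle g\mu,w\rangle=nr^2(\theta_g+o_P(1))$, and the error on pose $g$ tends to $\Phi(-\theta_g\sqrt\lambda)$.

Full augmentation is equivalent to ridge regression on the projections onto the invariant subspace (Lawrence et al., 2026, Appendix A.3). That problem has one pose, dimension $d/N$, and squared signal norm asymptotic to $r^2/N$. Its normalized sample size is $\lambda/N$. ∎

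*Proof of Proposition 2.* For $\mathbf h\in G^n$, let $\pi$ be the empirical law of the elements $h_ig_i$, and write
$$\mu_{\mathbf h}=\sum_ih_i\tilde x_i=n\sum_g\pi_g\,g\mu+z_{\mathbf h},\qquad z_{\mathbf h}\sim\mathcal N(0,nI_d).$$
Apply chi-square and Gaussian tail bounds, with a union bound over the $N^n$ choices. Uniformly in $\mathbf h$ and $g$,
$$\big||z_{\mathbf h}|^2-nd\big|\le(2+o_P(1))\,n\sqrt{nd\log N},\qquad\langle g\mu,z_{\mathbf h}\rangle=O_P(nr).$$
Hence $|\mu_{\mathbf h}|^2=nd+n^2r^2(|\pi|^2+\delta_{\mathbf h})$, where
$$|\delta_{\mathbf h}|\le2\sqrt{(\log N)/\lambda}+o_P(1)\le\tfrac14+o_P(1).$$

Let $\hat\mu$ be a $\mu_{\mathbf h}$ of largest norm, with ties broken uniformly. The choice $h_i=g_i^{-1}$ has $|\pi|^2=1$. The maximizer therefore satisfies $\max_g\pi_g\ge|\pi|^2\ge\frac12-o_P(1)$.

Predict the sign of the score of largest magnitude among $\langle hx,\hat\mu\rangle/|\hat\mu|$, for $h\in G$. This learner is equivariant. For a test input with pose $g$, the $h$th score multiplied by the label is
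$$\sqrt\lambda\,\pi_{hg}+\zeta_h+o_P(1),$$
where each $\zeta_h$ is standard normal. The prediction is correct unless some $\zeta_h\le-\sqrt\lambda/4+o_P(1)$. The limiting error is at most $N\Phi(-\sqrt\lambda/4)\le Ne^{-\lambda/32}$. ∎
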